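# The Path of Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Summary.** Two Conjugate Gradients (CG) processes with nearly the same data may differ greatly after the same number of steps. In this paper they are compared at the same error instead, with linear interpolation between steps. It is proved that the Ritz values, and the error vectors in the Euclidean norm, are then nearly determined by the lower end of the spectrum. They also depend on the data with a logarithmic modulus of continuity. The bounds involve the error reduction, but not the dimension, the condition number or the number of steps. For the Ritz values they have the best possible order.

As applications, sufficiently small rounding errors leave CG near its exact path, and all convergent discretizations of a problem share one limit path. Under a density condition on the spectra, verified here for the five-point Poisson problem with constant load, the number of steps is determined asymptotically.

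*Subject Classifications:* AMS: 65F10, 65G50, 65N22.

## 1. Introduction and Outline

We consider the CG method for $Ax=b$, with $A$ symmetric positive definite, and ask which properties of the data determine its convergence behaviour. Exact arithmetic is assumed, except in 6.1.

Van der Sluis and van der Vorst [16] explained the superlinear convergence of CG by means of the Ritz values. They compared the given process with one from which some extreme eigencomponents have been deleted, and obtained an upper bound for the error. Their experiments point to something more.

They replaced 870 of the 900 eigenvalues of a preconditioned Poisson matrix by equidistant numbers, having found that this hardly matters ([16], 6.1). They saw that two processes with very different errors at a given step may be only a few steps apart at a given error ([16], 6.7). They also reported that rounding errors spoil the effects belonging to the upper end of the spectrum ([16], 6.8). This suggests that the lower end of the spectrum decides *where* CG goes, and that the remainder mainly decides *how fast*. Our aim is to prove this.

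The bounds in [2, 3, 16] are one-sided. The asymptotic theory in [4] concerns the $i$-th root of the error when $i$ is proportional to the dimension. The mesh-independent results in [1, 17] concern compact perturbations of the identity, for which the condition number stays bounded.

At a fixed step number, CG is known to be very sensitive to small changes in the spectrum [14]. This sensitivity is the mechanism by which rounding errors cause delay [6, 9, 10]. That the computed iterates resemble *earlier* exact iterates has been observed numerically [8]. We know of no proof.

The closest theory is that of Krein's strings [7]. A Lanczos process defines a Stieltjes string, and continuum limits of such strings have been studied for optimal grids in [5]. By a theorem of Kasahara [12], a string depends continuously on its spectral measure. That theorem is qualitative, and it is the reason for the parametrization used here. Our main results may be viewed as quantitative versions of it, with the error vectors included.

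We will:

- prove that an arbitrary change of the data above a point $\Lambda$ of the spectrum changes the reciprocal Ritz values at a given error by $O(\Lambda^{-1/2})$ in total, and the error vector by $O(\Lambda^{-1/4})$ (§3);
- prove corresponding bounds for a perturbation of size $\delta$ in $A^{-1}$ and $x$, with $\log(1/\delta)$ in the role of $\sqrt\Lambda$ (§5);
- show that both bounds for the Ritz values are sharp, apart from absolute constants (§§4, 5);
- apply this to rounding errors and to discretized problems (§6).

For the Poisson problem that motivated [16], with constant load, it will follow that ICCG(0) and unpreconditioned CG have the same limit path. Moreover, ICCG(0) reaches any fixed small error in asymptotically at most $2^{-7/4}\approx0.297$ times as many steps.

## 2. Definitions and Basic Properties

### 2.1. The CG Polynomials

We take $x_0=0$; otherwise read $x-x_0$ for $x$. Write $x=\sum_1^m\gamma_kz_k$, with $\gamma_k\neq0$ and with normalized eigenvectors $z_k$ belonging to eigenvalues $\lambda_1<\dots<\lambda_m$. Let $\nu$ be the measure with mass $\lambda_k\gamma_k^2$ at $\lambda_k$, and put $d\mu=t\,d\nu$. For any polynomial $q$,

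$$\|q(A)x\|^2=\int q^2t^{-1}d\nu,\qquad \|q(A)x\|_A^2=\int q^2d\nu,\qquad \|q(A)b\|^2=\int q^2d\mu .$$

The following facts are classical [11, 16]. We have $x-x_i=R_i(A)x$, where $R_i$ minimizes $\int R_i^2d\nu$ among the polynomials of degree at most $i$ with constant term 1. The zeros of $R_i$ are the Ritz values $\theta_1^{(i)}<\dots<\theta_i^{(i)}$. They lie in $[\lambda_1,\lambda_m]$ and interlace strictly for successive $i$. The $R_i$ are orthogonal with respect to $\mu$.

Put $E_i=\|x-x_i\|_A^2$ and $\rho_i=\int R_i^2d\mu$. Then $E_0>\dots>E_m=0$. For $i<m$ put

$$K_i(s,t)=\sum_{j=0}^i\frac{R_j(s)R_j(t)}{\rho_j},\qquad V_i(t)=K_i(0,t). \tag{2.1}$$

The kernel $K_i$ reproduces the polynomials of degree at most $i$ with respect to $\mu$. The $i$-th search direction is $\rho_iV_i(A)b$ and the step length is $(E_i-E_{i+1})/\rho_i$. Hence

$$R_{i+1}(t)=R_i(t)-(E_i-E_{i+1})\,tV_i(t). \tag{2.2}$$

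### 2.2. The Path

For $E_{i+1}<E\le E_i$ we define

$$R(t)=R_i(t)-(E_i-E)\,tV_i(t),\qquad V=V_i,\qquad K=K_i,\qquad M=V(0). \tag{2.3}$$

For $E>E_0$ we put $R=1$ and $V=K=M=0$. We call $E$ the *level*. The error at this level is $e(E)=R(A)x$. The points $x(E)=x-e(E)$ form the polygon through the CG iterates, which we call the *path*. Note that $x(E_i)=x_i$.

Since $R$ is a convex combination of $R_i$ and $R_{i+1}$, orthogonality and convexity give

$$\int Rq\,d\nu=E\,q(0)\quad(\deg q\le i),\qquad \int R^2d\nu\le E. \tag{2.4}$$

The Christoffel–Darboux formula reads

$$(t-s)K(s,t)=tV(t)R(s)-sV(s)R(t). \tag{2.5}$$

Indeed, the right-hand side is unchanged when a multiple of $tV$ is added to $R$, and (2.5) follows by induction on $i$.

If $E<E_i$, then $R$ changes sign between $\theta_j^{(i+1)}$ and $\theta_j^{(i)}$ for each $j\le i+1$, where $\theta_{i+1}^{(i)}=\infty$. Thus the zeros $\theta_1<\theta_2<\dots$ of $R$ are always real, simple and at least $\lambda_1$, and at most one exceeds $\lambda_m$. We call them the *Ritz values at level $E$*, and put $1/\theta_j=0$ for $j>\deg R$.

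By (2.5), $K(\theta_j,\theta_j)=-\theta_jV(\theta_j)R'(\theta_j)$. Hence

$$\frac{V(t)}{R(t)}=c_0+\sum_{j\ge1}\frac{c_j}{\theta_j-t},\qquad c_j=-\frac{V(\theta_j)}{R'(\theta_j)}>0, \tag{2.6}$$

where $c_0=1/\rho_i$ if $E=E_i$, and $c_0=0$ otherwise.

Throughout, $\lambda>0$ is a lower bound for the eigenvalues and $\ell$ is an upper bound for $E_0$, common to all problems under consideration. We measure the error reduction by

$$D=1+\max\{0,\log(\ell/E)\}. \tag{2.7}$$

The letter $C$ denotes absolute constants. Dividing $A$, $b$, $E$ and $\ell$ by $\lambda$ changes neither the path nor $D$. *We therefore take $\lambda=1$ in the rest of this section and in the proofs of Theorems 3.2, 5.1 and 6.2.*

### 2.3. A Bound That Does Not Involve the Degree

For $r>0$ put

$$y=y(r)=rV(-r)/R(-r). \tag{2.8}$$

By (2.6), $y(r)/r$ is non-increasing and at most $M$.

**Property 2.9.** *We have $M\le1/E$. For complex $s,t$ and for $r>0$,*

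$$|R(t)|\le R(-|t|)\le e^{2D\sqrt{|t|}},\qquad |K(s,t)|\le M\,R(-|s|)R(-|t|), \tag{2.10}$$

$$\sum_j\min(1/\theta_j,1/r)\le 3D/\sqrt r . \tag{2.11}$$

*Proof.* We may assume $E\le E_0$. We have $M=\int V^2d\mu$. By (2.4) and $t\ge1$,

$$E_iM=\int R_iV\,d\nu\le\sqrt{E_iM}.$$

So $M\le1/E_i\le1/E$.

Fix $r$ and regard all quantities as functions of $E$. Between the levels $E_i$, (2.3) gives

$$\frac{d}{dE}\log R(-r)=-y,\qquad \frac{dy}{dE}=y^2 .$$

When $E$ decreases through $E_i$, both $y$ and $rM$ jump by $r/\rho_i$. Hence

$$\int_E^{E_0}y^2\,dE'=rM-y\le r/E .$$

By the Cauchy–Schwarz inequality, the integral of $y$ over an interval $[a,ea]$ is at most $\sqrt{(e-1)r}$. At most $D$ such intervals cover $[E,E_0]$. So $\log R(-r)\le2D\sqrt r$.

The other statements in (2.10) follow from $R(t)=\prod(1-t/\theta_j)$ and from $R_j(-r)\le R(-r)$ for $j\le i$. Finally, (2.11) follows from $\min(u,1)\le\log(1+u)/\log2$, applied with $u=r/\theta_j$. □

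### 2.4. A Relation Between Errors and Search Directions

The next property says that the error and the search direction cannot both be large in the upper part of the spectrum.

**Property 2.12.** *For $E\le E_0$ and $r>0$,*

$$y\int\frac{R^2}{t+r}\,d\mu+\frac ry\int\frac{tV^2}{t+r}\,d\mu\le1 . \tag{2.13}$$

*Proof.* Call the two integrals $I_1$ and $I_2$, and put $I_0=\int RV(t+r)^{-1}d\mu$. By (2.5),

$$K(-r,t)=R(-r)\,\frac{tV(t)+yR(t)}{t+r}.$$

Integration against $V\,d\mu$ gives $y/r=I_2+yI_0$.

Write $R=\omega R_i+(1-\omega)R_{i+1}$, so that $\int RV\,d\mu=\omega$. Integration against $R\,d\mu$ gives

$$\omega R_i(-r)=R(-r)\,(\omega-rI_0+yI_1).$$

Since $R_i(-r)\le R(-r)$, we obtain $yI_1\le rI_0=1-rI_2/y$. □

### 2.5. Variation of the Data at a Fixed Level

**Property 2.14.** *Let $\nu=(1-\sigma)\nu^0+\sigma\nu^1$, where $\nu^0$ and $\nu^1$ are finitely supported measures on $[1,\infty)$, and let $E>0$ be fixed. Then $R$ and all $1/\theta_j$ are continuous for $0\le\sigma\le1$. Except at finitely many points they are smooth, and, with a dot denoting $d/d\sigma$,*

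$$\dot R(s)=-s\int K(s,t)R(t)\,d\dot\nu(t), \tag{2.15}$$

$$\frac{d}{d\sigma}\,\frac1{\theta_j}=-c_j\int\frac{R(t)^2}{t-\theta_j}\,d\dot\nu(t)\qquad(j\le\deg R). \tag{2.16}$$

*Proof.* Suppose that $\nu$ has $m$ mass points at a given $\sigma$. For $i\le m$ the normal equations defining $R_i$ are nonsingular there. So $R_i$ and $E_i$ are rational functions of $\sigma$ with no pole at this point. Since $E_m=0<E$, only these polynomials enter (2.3) nearby. This proves continuity.

Each equation $E_i(\sigma)=E$ has finitely many solutions or holds identically. Between the isolated solutions, $i$ and $\deg R$ are constant and everything is smooth.

Now $\dot R(s)=sp(s)$ with $\deg p\le i$. Differentiation of (2.4) gives $\int pq\,d\mu=-\int Rq\,d\dot\nu$ for $\deg q\le i$. The choice $q=K(s,\cdot)$ yields (2.15).

The derivative of $1/\theta_j$ is $\dot R(\theta_j)/(\theta_j^2R'(\theta_j))$. By (2.5), $K(\theta_j,t)=-\theta_jV(\theta_j)R(t)/(t-\theta_j)$. This yields (2.16). □

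*Note.* In the language of [7], $E_0-E$ is the position on a string and $M$ is its mass function. Property 2.9 is related to Krein's formula for the exponential type, and (2.15) is a linearized Gelfand–Levitan equation.

## 3. Results

### 3.1. Main Theorem, First Version

We compare the given process with the process for a system $\tilde A\tilde x=\tilde b$, whose quantities carry a tilde. Their distance at the common level $E$ is measured by

$$d_\theta=\sum_j\left|\frac1{\theta_j}-\frac1{\tilde\theta_j}\right|,\qquad d=d_\theta+\frac{\|e(E)-\tilde e(E)\|^2}{E}. \tag{3.1}$$

By (2.4) and (2.11) we always have $\|e(E)\|^2\le E/\lambda$ and $d\le10D/\lambda$.

**Theorem 3.2.** *Suppose that, for every $t\le\Lambda$, the component of $x$ in $\ker(A-t)$ equals the component of $\tilde x$ in $\ker(\tilde A-t)$. Then at every level $E>0$,*

$$d\le\frac{C\,D}{\sqrt{\lambda\Lambda}} . \tag{3.3}$$

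*Proof.* Since $d\le10D$, we may assume $\Lambda\ge16$. Put

$$|q|_*^2=\int_{t\le\Lambda/2}q^2t^{-2}d\nu .$$

Using only that $\nu$ and $\tilde\nu$ agree on $[1,\Lambda]$, we shall prove

$$d_\theta\le CD/\sqrt\Lambda,\qquad |R-\tilde R|_*\le CD\sqrt{E/\Lambda}. \tag{3.4}$$

By the triangle inequality it suffices to let $\tilde\nu$ be the restriction of $\nu$ to $[1,\Lambda]$. We remove the rest of $\nu$ one interval $B=(r,2r]$ at a time, where $r=2^k\Lambda$ and $k\ge0$.

Multiply the mass in $B$ by $e^{-\sigma}$, and let $\sigma$ run from 0 to $\infty$. All quantities now refer to this varying measure. Apart from the change of parameter, Property 2.14 applies. Where $E>E_0$ nothing moves. Elsewhere, (2.5) and (2.15) give, for real $s\le r/2$,

$$\dot R(s)=s\,\bigl[a(s)R(s)-w(s)\,sV(s)\bigr], \tag{3.5}$$

with

$$a(s)=\int_B\frac{RV}{t-s}\,d\mu,\qquad w(s)=\int_B\frac{R^2}{t(t-s)}\,d\mu .$$

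Put $y=y(r)$ and

$$\varepsilon^2=y\int_B\frac{R^2}{t+r}\,d\mu .$$

Then $\varepsilon\le1$ by (2.13), and $\varepsilon^2\le yE$ by (2.4). On $B$ we have $t\ge r$ and $1/(t-s)\le4/(t+r)$. The Cauchy–Schwarz inequality and (2.13) therefore give

$$|a(s)|\le\frac{4\varepsilon}{r},\qquad 0\le w(s)\le\frac{4\varepsilon^2}{ry}. \tag{3.6}$$

Also $\int_{t\le r/2}tV^2d\mu\le\frac32y$, again by (2.13). Hence

$$|\dot R|_*\le\frac{4\varepsilon}r\sqrt E+\frac{4\varepsilon^2}{ry}\sqrt{\tfrac32y}\le\frac{9\varepsilon\sqrt E}{r}.$$

For $\theta_j\le r/2$, (2.16) says that the derivative of $1/\theta_j$ is $c_jw(\theta_j)$. By (2.6) at $t=-r$, the corresponding $c_j$ have sum at most $\frac32y$. Hence

$$\sum_j\left|\frac d{d\sigma}\max\Bigl(\frac1{\theta_j},\frac2\Lambda\Bigr)\right|\le\frac{6\varepsilon^2}r\le\frac{6\varepsilon}{r}$$

almost everywhere.

It remains to integrate over $\sigma$. By Property 2.9,

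$$\varepsilon^2\le\frac rE\,e^{-\sigma}\ell\,e^{4D\sqrt{2r}}\le e^{8D\sqrt r-\sigma}.$$

Together with $\varepsilon\le1$ this gives

$$\int_0^\infty\varepsilon\,d\sigma\le10D\sqrt r. \tag{3.7}$$

The removal of $B$ thus changes $R$ by at most $90D\sqrt{E/r}$ in $|\cdot|_*$. It changes the numbers $\max(1/\theta_j,2/\Lambda)$ by at most $60D/\sqrt r$ in total. Summation over $r=2^k\Lambda$ gives a geometric series. By (2.11), the numbers $\min(1/\theta_j,2/\Lambda)$ have sum at most $CD/\sqrt\Lambda$ for either process. This proves (3.4).

Finally, split the two errors at the point $\kappa=\sqrt\Lambda/D\le\Lambda/2$ of the spectrum. By (2.4), the parts above $\kappa$ have norm at most $\sqrt{E/\kappa}$. So

$$\|e-\tilde e\|\le\sqrt\kappa\,|R-\tilde R|_*+2\sqrt{E/\kappa}\le C\sqrt{E/\kappa}. \qquad\square$$

*Note.* The proof rests on the following balance. A component at height $r$ may be amplified by as much as $e^{2D\sqrt r}$, so its weight has to be reduced over a range of $\sigma$ of order $D\sqrt r$ before it becomes invisible. By Property 2.12, the path meanwhile moves with speed of order $1/r$ only.

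## 4. Discussion

### 4.1. What Is and What Is Not Preserved

(a) Apart from the bound $\ell$ on the initial errors, nothing is assumed above $\Lambda$. The two processes may need entirely different numbers of steps to reach the level $E$. When they reach it, they have nearly the same small Ritz values. Thus the error at which a small eigenvalue is discovered, which is the event that triggers the acceleration in [16], is governed by the lower end of the spectrum.

(b) The effect of the upper part has a definite sign. By (2.16), deleting components above $\Lambda$ can only lower those Ritz values at level $E$ that lie below $\Lambda$.

(c) Interpolation between the steps cannot be avoided, and the Euclidean norm cannot be replaced by the $A$-norm. Let $\nu$ have mass 1 at $t=1$ and mass $L^{-2}$ at $t=L$. Then $E_1=\frac12(1-1/L)^2$, and half of this belongs to the eigenvalue $L$. Without that eigenvalue CG terminates in one step. For large $L$, the iterate $x_1$ is close to the midpoint of that step, but its distance from the whole step in the $A$-norm tends to $\frac12$.

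### 4.2. The Bound for the Ritz Values Is Sharp

Fix $N\ge1$ and $\Lambda\ge1$. Let $\mu$ have equal masses at the $m$ Chebyshev nodes of $[1,L]$. Take $\ell=E_0$ and $E=E_i$, with $i=\lceil N\sqrt L\rceil$. We choose $L$ large, and then $m$ large.

Now $R_i=T_i/T_i(0)$, where $T_i$ is the Chebyshev polynomial for $[1,L]$. As $m\to\infty$, the normalized measure $\nu/E_0$ tends to a Poisson kernel. Its Chebyshev moments are positive, so eventually $\frac13E_0\le\int T_i^2d\nu\le E_0$. As $L\to\infty$ we have $|T_i(-r)|\to\cosh(2N\sqrt{1+r})$. For a given $r$ it follows that

$$N\le D\le7N,\qquad \log R(-r)\ge2N\sqrt r-3N .$$

Let $\tilde R$ belong to the restriction of $\nu$ to $[1,\Lambda]$. All but at most one of its zeros are at most $\Lambda$. For $k\ge1$ we have $\log(1+ku)\le\log k+\log(1+u)$. For $u\ge1$ the right-hand side is at most $(1+\log_2k)\log(1+u)$. So (2.10) gives

$$\log\tilde R(-k\Lambda)\le14N\sqrt\Lambda\,(1+\log_2k)+\log k .$$

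For a sufficiently large absolute constant $k$, therefore,

$$\log R(-k\Lambda)-\log\tilde R(-k\Lambda)\ge2N\sqrt\Lambda . \tag{4.1}$$

The left-hand side is at most $k\Lambda\,d_\theta$. Hence $d_\theta\ge D/(C\sqrt\Lambda)$, and (3.3) has the right order in both $D$ and $\Lambda$.

We do not know whether the bound for the error vectors has the best order.

## 5. Main Theorem, General Version

We now allow the whole spectrum to change, and the eigenvectors as well. The operators $A$ and $\tilde A$ may act on different finite-dimensional subspaces of one Hilbert space. Their inverses are then extended by zero on the orthogonal complements.

**Theorem 5.1.** *Let $0<\delta<1$, and suppose that*

$$\|A^{-1}-\tilde A^{-1}\|\le\delta/\lambda,\qquad\|x-\tilde x\|\le\delta\sqrt{\ell/\lambda}. \tag{5.2}$$

*Then at every level $E>0$,*

$$d\le\frac{C\,D^2}{\lambda\log(1/\delta)} . \tag{5.3}$$

*Proof.* Let $\Lambda\ge16$. We write $X$ for any quantity bounded by $e^{CD\sqrt\Lambda}$. Note that $\ell/E$ and fixed powers of $\Lambda$ are such quantities.

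Fix a smooth function $\psi$ with $0\le\psi\le1$, $\psi=1$ on $[0,1]$ and $\psi=0$ on $[2,\infty)$. For a polynomial $q$ put $|q|_\infty=\max_{|t|\le3\Lambda}|q(t)|$. For $1\le\kappa\le\Lambda$ we have

$$\|\psi(A/\kappa)q(A)-\psi(\tilde A/\kappa)q(\tilde A)\|\le C\Lambda^2\delta\,|q|_\infty . \tag{5.4}$$

Indeed, these operators are $\Phi(A^{-1})$ and $\Phi(\tilde A^{-1})$, where $\Phi(u)=\psi(1/(\kappa u))\,q(1/u)$ vanishes near 0. By Cauchy's estimates, the $C^2$ norm of $\Phi$ on $[0,1]$ is at most $C\Lambda^2|q|_\infty$. It is standard that this norm, times an absolute constant, is a Lipschitz constant for $\Phi$ on symmetric operators with spectrum in $[0,1]$.

Put $\nu^0=\psi(t/\Lambda)\nu$ and $\nu^1=\psi(t/\Lambda)\tilde\nu$. Since $\int q\,d\nu^0=(x,\psi(A/\Lambda)Aq(A)x)$, and likewise for $\nu^1$, (5.2) and (5.4) imply

$$\Bigl|\int q\,d(\nu^1-\nu^0)\Bigr|\le C\Lambda^3\delta\,\ell\,|q|_\infty .$$

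Let $S_\sigma$ be the polynomial (2.3) for the measure $(1-\sigma)\nu^0+\sigma\nu^1$. By (2.15) and Property 2.9,

$$|\dot S_\sigma|_\infty\le\delta X .$$

In (2.16) we use $|S_\sigma(t)/(t-\theta_j)|\le S_\sigma(-|t|)/\theta_j$ and $\sum c_j/\theta_j\le M\le1/E$. We find that the reciprocal zeros of $S_\sigma$ move with total speed at most $\delta X$.

The estimates (3.4) apply to the pair $R,S_0$ and to the pair $\tilde R,S_1$. Hence

$$d_\theta\le CD/\sqrt\Lambda+\delta X .$$

For the errors put $\kappa=\sqrt\Lambda/D\le\Lambda/4$. If $\kappa<1$, then $\|e-\tilde e\|^2\le4E/\kappa$ trivially. Otherwise consider the chain

$$e,\qquad \psi(A/\kappa)S_0(A)x,\qquad \psi(\tilde A/\kappa)S_1(\tilde A)\tilde x,\qquad \tilde e .$$

By (2.4) and (3.4), the first and last differences have norm at most $C\sqrt{E/\kappa}$. By (5.2), (5.4) and $|S_1-S_0|_\infty\le\delta X$, the middle difference has norm at most $\delta X\sqrt E$. Altogether, with an absolute constant $C_1$,

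$$d\le CD/\sqrt\Lambda+\delta\,e^{C_1D\sqrt\Lambda}. \tag{5.5}$$

Since $d\le10D$, this also holds for $0<\Lambda<16$. The choice $\sqrt\Lambda=\log(1/\delta)/(2C_1D)$ makes the last term $\sqrt\delta$ and proves (5.3). □

*Note 1.* Only the inverses are compared in (5.2). The largest eigenvalues of $A$ and $\tilde A$ may be of different orders of magnitude.

*Note 2.* For the Ritz values, (5.3) is again sharp. Take the example of 4.2, with $1\le N\le\log(1/\delta)$ and $\sqrt\Lambda=16k^2\log(1/\delta)/N$. Multiply all mass above $\Lambda$ by $e^{-\sigma}$.

The derivation of (3.5) and (3.6) remains valid for $B=(\Lambda,\infty)$ and $r=\Lambda$. Since $y(k\Lambda)\le k\,y(\Lambda)$, it gives

$$\Bigl|\frac d{d\sigma}\log R(-k\Lambda)\Bigr|\le4k+4k^2\le8k^2 .$$

At $\sigma=2\log(1/\delta)$ the difference in (4.1) is therefore still at least $N\sqrt\Lambda$. This problem and the one with $\sigma=\infty$ have the same matrix and satisfy (5.2). For them,

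$$d_\theta\ge\frac{N}{k\sqrt\Lambda}\ge\frac{D^2}{C\log(1/\delta)} .$$

## 6. Applications

### 6.1. Rounding Errors

We consider CG in its Lanczos form, without reorthogonalization. Let $T$ be the tridiagonal matrix computed in $i$ steps, and let $Q$ contain the computed Lanczos vectors, the first being $b/\|b\|$. With $\epsilon_j$ the coordinate vectors, the approximate solution is

$$x_i'=Qc,\qquad c=\|b\|\,T^{-1}\epsilon_1 .$$

Let $\lambda_{\min}$ be the smallest eigenvalue of $A$. We make two assumptions, with some $0<\delta\le\frac12$. The first is that, for some vector $f$,

$$AQ=QT+f\epsilon_i^T+F,\qquad \|F\|_{\rm Frobenius}\le\delta\lambda_{\min}. \tag{6.1}$$

The second is that $T$ results from $i$ exact Lanczos steps for

$$\tilde A=\operatorname{diag}(A,\dots,A)+\Delta,\qquad \tilde b=(b,0,\dots,0),$$

with $\Delta$ symmetric and $\|\Delta\|\le\delta\lambda_{\min}$.

For floating point arithmetic the first statement is due to Paige [15]. The second is Chen's form ([6], Theorem 5.7) of Greenbaum's theorem [9]. Both hold with $\delta$ equal to the unit roundoff times the condition number, times a factor depending on $i$ and the dimension.

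**Theorem 6.2.** *Under these assumptions, let $E=\tilde E_i$ be positive, and take $\lambda=\lambda_{\min}/2$ and $\ell=2E_0$. Then $E$ differs from $E_0-c^TTc$ by at most $2\delta E_0$. The eigenvalues $\tilde\theta_j$ of $T$ and the exact Ritz values $\theta_j$ at level $E$ satisfy*

$$\sum_j\left|\frac1{\theta_j}-\frac1{\tilde\theta_j}\right|+\frac{\|x_i'-x(E)\|^2}{E+\|x-x_i'\|_A^2}\le\frac{CD^2}{\lambda_{\min}\log(1/\delta)} .$$

*Proof.* The process for $\operatorname{diag}(A,\dots,A)$ and $\tilde b$ is the exact process, padded with zeros. The matrix $\tilde A$ lies between $1-\delta$ and $1+\delta$ times the block diagonal matrix. So $|\tilde E_0-E_0|\le2\delta E_0$, and the first claim follows from $\tilde E_i=\tilde E_0-c^TTc$. The resolvent identity gives (5.2). Theorem 5.1 now yields the bound for the Ritz values.

We have $\tilde R(t)=\det(I-tT^{-1})$. Consider the vector polynomial

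$$g(t)=\tilde R(t)(I-tT^{-1})^{-1}c .$$

It satisfies $(T-t)g(t)=\tilde R(t)\|b\|\epsilon_1$. Since $T$ is tridiagonal, the last entry of $g(t)$ does not depend on $t$. For $t\ge0$ we have $\|g(t)\|\le\tilde R(-t)\|c\|$, and $\|c\|^2\le c^TTc\le\ell$.

Let $Az=tz$. Multiply (6.1) by $z^T$ on the left, and by $g(t)$ and $c$ in turn on the right. Elimination of $f$ gives

$$t\,\bigl(z,\;x-x_i'-\tilde R(A)x\bigr)=z^TF\,(g(t)-c).$$

Now use the notation of the proof of Theorem 5.1; the case $\kappa<1$ is again trivial. Summing over an orthonormal set of eigenvectors, we get

$$\|\psi(A/\kappa)(x-x_i'-\tilde R(A)x)\|\le\delta X\sqrt E .$$

By (5.2), (5.4) and (2.4), the padded vector $\psi(A/\kappa)\tilde R(A)x$ is within $\sqrt{E/\kappa}+\delta X\sqrt E$ of $\tilde e$. The distance from $\tilde e$ to the padded $e$ was bounded in that proof. Finally,

$$\|(I-\psi(A/\kappa))(x-x_i')\|\le\|x-x_i'\|_A/\sqrt\kappa .$$

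Adding these estimates and choosing $\Lambda$ as after (5.5) completes the proof. □

Thus, for a fixed error reduction, the distance to the exact path tends to zero with $\delta$, uniformly over all problems and however long the delay. The approach is only logarithmic, and we do not claim a useful numerical bound at ordinary precision.

### 6.2. The Limit Path of a Discretized Problem

Let $\mathcal A$ be a positive definite self-adjoint operator with compact inverse on a Hilbert space $H$. Let $A_hx^h=b_h$ be problems on finite-dimensional subspaces of $H$, with common bounds $\lambda$ and $\ell$. We say that they *converge* to $(\mathcal A,x^*)$ if

$$\|A_h^{-1}-\mathcal A^{-1}\|\to0,\qquad\|x^h-x^*\|\to0\qquad(h\to0). \tag{6.3}$$

**Theorem 6.4.** *For a convergent family, the errors $e^h(E)$ converge in $H$, and the sequences of reciprocal Ritz values at level $E$ converge in the $l^1$ norm. The convergence is uniform for $E$ bounded away from 0. The limits are continuous in $E$ and depend only on $\mathcal A$ and $x^*$.*

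*Proof.* By Theorem 5.1 both families are uniformly Cauchy, and their members are continuous in $E$. The same theorem compares the members of two different families that converge to $(\mathcal A,x^*)$. □

So CG has a well-defined path for the unbounded operator, even when $x^*$ is too rough for a single CG step to be defined.

### 6.3. The Number of Steps

Let $n_h(E)$ be the first $i$ with $\|x^h-x_i^h\|^2_{A_h}\le E$. Let $L_h\to\infty$ be upper bounds for the spectra of the $A_h$. Define $\nu$ for $(\mathcal A,x^*)$ as in 2.1. By (6.3) and the bound $\ell$, we have $\int g\,d\nu_h\to\int g\,d\nu$ for every continuous $g$ that tends to 0 at infinity.

Call $F$ *admissible* if it is an even entire function of exponential type, real and bounded on the real axis, with $F(0)=1$. Define

$$\tau(E)=\inf\Bigl\{\operatorname{type}F:\ F\text{ admissible},\ \int F(\sqrt t)^2d\nu\le E\Bigr\}. \tag{6.5}$$

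Extremal problems of this kind go back to Krein; see [7].

For a lower bound on $n_h$ the spectra must not have large holes. Write

$$t=L_h\sin^2(\xi/\sqrt{L_h}),\qquad 0\le\xi\le\tfrac\pi2\sqrt{L_h}.$$

We say that the spectra *fill* $[0,L_h]$ if for every $\eta>0$ there are $\xi_0>0$, $c>0$ and a positive integer $a$ with the following property. For small $h$, every closed $\xi$-interval of length $\eta$, at distance at least $\xi_0$ from both ends, contains an eigenvalue $t$ with $\nu_h(\{t\})\ge c\,t^{-2a}$. We call these the *marked* eigenvalues.

**Theorem 6.6.** *For a convergent family the following holds.*

*(a) For every $E>0$, $\ \limsup 2n_h(E)/\sqrt{L_h}\le\tau(E)$.*

*(b) If the spectra fill $[0,L_h]$, then $2n_h(E)/\sqrt{L_h}\to\tau(E)$ for every $E>0$, and $\tau(E)\to\infty$ as $E\to0$.*

*(c) $\tau(E)=o(\log(1/E))$ as $E\to0$.*

*Proof.* We write $L$ for $L_h$, and begin with (c). Let $t_1,\dots,t_l$ be the mass points of $\nu$ below a given $\Lambda$. For $s>0$ the function

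$$F(\xi)=\frac{\cos(s\sqrt{\xi^2-\Lambda})}{\cosh(s\sqrt\Lambda)}\prod_{k=1}^l\cos\frac{\pi\xi}{2\sqrt{t_k}}$$

is admissible. (The factors in the product are limits of the polynomials used for Property 3.12 of [16].) Its integral in (6.5) is at most $4\ell e^{-2s\sqrt\Lambda}$. So for $E<\ell$,

$$\tau(E)\le\frac{\log(4\ell/E)}{2\sqrt\Lambda}+\sum_k\frac{\pi}{2\sqrt{t_k}} .$$

Since $\Lambda$ is arbitrary, (c) follows.

For (a) we use Levitan's periodization. Let $F$, of type $\tau$, satisfy the condition in (6.5). Put $G(\xi)=F(\xi)(\sin\varepsilon\xi/\varepsilon\xi)^2$. Then $\int G(\sqrt t)^2d\nu<E$.

By the Paley–Wiener theorem, $\sum_{k\in\mathbb Z}G(\xi+k\pi\sqrt L)$ is an even trigonometric polynomial. It equals $q_h(t)$ for a polynomial $q_h$ of degree at most $(\tau+2\varepsilon)\sqrt L/2$.

Now $G(\xi)=O(\xi^{-2})$, $\xi\ge\sqrt t$, and $\xi\to\sqrt t$ locally uniformly. So $q_h(t)-G(\sqrt t)\to0$ uniformly on $[0,L]$. Hence $\int q_h^2d\nu_h<E\,q_h(0)^2$ for small $h$, and the minimum property of CG gives (a).

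For (b), fix $\tau>0$ and mark eigenvalues with $\eta=1/(10\tau)$. We claim that there is a constant $K_0$ such that, for small $h$, every polynomial $q$ of degree at most $\tau\sqrt L/2$ satisfies

$$\max_{[0,L]}|q|\le K_0\max_{t\ \rm marked}|q(t)| .$$

We use Beurling's method of weak limits. If the claim fails, there are such polynomials with maximum 1, attained at points $\xi_h$, whose marked values tend to 0. As functions of $\zeta=\xi-\xi_h$ they are trigonometric polynomials bounded by $e^{\tau|\operatorname{Im}\zeta|}$.

A subsequence converges to an entire function with the same bound and with modulus 1 at the origin. This function has a zero in every closed interval of length $\eta$ on some half-line. So it has at least $5\tau\rho-O(1)$ zeros in $|\zeta|\le\rho$. Jensen's formula allows only $e\tau\rho$. This proves the claim.

Now let $\tau>\liminf2n_h(E)/\sqrt L$, and pass to a subsequence that attains the lower limit. Put $k=\lceil\varepsilon\sqrt L\rceil$ and

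$$J(t)=\Bigl(\frac{\sin k\varphi}{k\sin\varphi}\Bigr)^{2a},\qquad t=L\sin^2\varphi .$$

This is a polynomial of degree $a(k-1)$ with $J(0)=1$. On $[0,L]$ it satisfies $0\le J\le\min\{1,(\varepsilon^2t)^{-a}\}$.

For small $\varepsilon$, the product $q_h=R_{n_h}J$ has degree at most $\tau\sqrt L/2$. At a marked eigenvalue, $|R_{n_h}(t)|\le t^a\sqrt{E/c}$. Hence

$$1=q_h(0)\le\max_{[0,L]}|q_h|\le K_0\,\varepsilon^{-2a}\sqrt{E/c}. \tag{6.7}$$

As functions of $\xi$, a subsequence of the $q_h$ therefore converges locally uniformly to an admissible $F$ of type at most $\tau$. From $\int q_h^2d\nu_h\le E$ we get $\int F(\sqrt t)^2d\nu\le E$. So $\tau(E)\le\tau$. Together with (a), this proves convergence.

If $\tau(E)<\tau-1$, we may take $\varepsilon=1/(2a)$. Then (6.7) bounds $E$ from below in terms of $\tau$ alone. Hence $\tau(E)\to\infty$ as $E\to0$. □

*Note 1.* In case (b), the eigenvalues in the interior of the spectrum have no influence on the leading term of the number of steps. This is an asymptotic form of the experience reported in [16], 6.1. The limit process never terminates, and by (c) its error decreases faster than any exponential in $\tau$. So it converges superlinearly in the strict sense, although the condition numbers tend to infinity.

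*Note 2.* The proof of (a) uses only the supports and the convergence of the measures. It therefore applies to the models $\tilde A_h$ of 6.1, provided that $\delta_h\to0$. In case (b), rounding errors then delay the arrival at a fixed level by only $o(\sqrt{L_h})$ steps.

### 6.4. The Poisson Problem and ICCG(0)

Let $\mathcal A$ be the negative Dirichlet Laplacian on the unit square, and let $\mathcal Ax^*=1$. Let $P$ be the five-point matrix with diagonal 4, and put $A_h=h^{-2}P$ and $b_h=(1,\dots,1)^T$. We weight the discrete inner product by $h^2$. We embed the grid functions isometrically in $L^2$ by identifying discrete and continuous sine functions.

**Theorem 6.8.** *For this problem, CG and ICCG(0) [13] in the natural ordering have the same limit path. For every $E>0$ their numbers of steps satisfy*

$$h\,n_h^{\rm CG}(E)\to\sqrt2\,\tau(E),\qquad \limsup h\,n_h^{\rm ICCG}(E)\le2^{-5/4}\,\tau(E).$$

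*In particular, $\limsup n_h^{\rm ICCG}(E)/n_h^{\rm CG}(E)\le2^{-7/4}$ for all sufficiently small $E$.*

*Proof.* The eigenvalues of $A_h$ are

$$t_{jk}=2h^{-2}(2-\cos j\pi h-\cos k\pi h),\qquad 0<j,k<1/h .$$

They are at least $4(j^2+k^2)$ and tend to $\pi^2(j^2+k^2)$. Also $b_h\to1$ in $L^2$. So (6.3) holds.

We show that the spectra fill $[0,L_h]$ with $L_h=8h^{-2}$. For odd $j$ and $k$, the coefficient of $b_h$ is

$$2h^2\cot(j\pi h/2)\cot(k\pi h/2)\ge(jk)^{-2}/C .$$

So $\nu_h(\{t_{jk}\})\ge t_{jk}^{-5}/C$.

Put $\phi=2\xi/\sqrt{L_h}=\xi h/\sqrt2$. With $j=p+q$ and $k=p-q$, the eigenvalue $t_{jk}$ corresponds to

$$\cos\phi=\cos(p\pi h)\cos(q\pi h).$$

Let $10\pi h\le\phi_0\le\pi/2$. Choose $p$ such that $\alpha=p\pi h$ lies in $[\phi_0-2\pi h,\phi_0-\pi h]$. Define $\beta\in[0,\phi_0]$ by $\cos\phi_0=\cos\alpha\cos\beta$. There is an integer $q$ of either prescribed parity with $0\le q<p$ and $|q\pi h-\beta|\le4\pi h$. Since

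$$\cos^2\alpha\,\sin^2\beta=\cos^2\alpha-\cos^2\phi_0\le4\pi h\phi_0,$$

we get $|\cos\phi-\cos\phi_0|\le Ch\sqrt{h\phi_0}$. Hence $|\phi-\phi_0|\le Ch\sqrt{h/\phi_0}$.

The range $\phi_0>\pi/2$ is covered by the reflection $(j,k)\mapsto(1/h-j,1/h-k)$. In both ranges the parity of $q$ can be chosen to make the two indices odd. Thus, at distance at least $\xi_0$ from the ends, the gaps in $\xi$ are $O(\xi_0^{-1/2})$. Theorem 6.6(b) gives the statement on CG.

Write $P=4I-W-W^T$, with $W$ strictly lower triangular. The ICCG(0) preconditioner is

$$Z=(G-W)G^{-1}(G-W^T),$$

where $G$ is diagonal with entries $g_{jk}=4-1/g_{j-1,k}-1/g_{j,k-1}$. Terms outside the grid are omitted. By induction, $g\le g_{jk}\le4$ with $g=2+\sqrt2$. Since $2/g^2<1$, we have $g_{jk}\to g$ as $\min(j,k)\to\infty$.

Since $\|W\|\le2<g$, both $Z$ and $Z^{-1}$ are bounded independently of $h$. On each fixed sine function, $G$, $W$ and $W^T$ tend to multiplication by $g$, 2 and 2. So

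$$B_h=\frac{g}{(g-2)^2}\,Z=\frac{Z}{2-\sqrt2},$$

extended by the identity, tends strongly to the identity. So do $B_h^{1/2}$ and $B_h^{-1/2}$.

ICCG(0) is CG for the matrix $B_h^{-1/2}A_hB_h^{-1/2}$, with solution $B_h^{1/2}x^h$ and with the same energy norm. As $\mathcal A^{-1}$ is compact, $B_h^{1/2}A_h^{-1}B_h^{1/2}\to\mathcal A^{-1}$ in norm. So this family also converges to $(\mathcal A,x^*)$. By Theorem 6.4 and $B_h^{-1/2}\to I$, the limit paths coincide.

It remains to bound the spectrum, which is done by a standard argument. Put $\omega=4/g-1=3-2\sqrt2$. From $(\omega G-W)G^{-1}(\omega G-W^T)\ge0$ we get

$$Z\ge(1-\omega^2)G-(1-\omega)(W+W^T)\ge(1-\omega)P .$$

Hence we may take

$$L_h=\frac{2-\sqrt2}{1-\omega}\,h^{-2}=2^{-1/2}h^{-2}.$$

Theorem 6.6(a) gives the statement on ICCG(0). Finally, $\tau(E)>0$ for small $E$ by Theorem 6.6(b). □

The ratio $2^{-7/4}$ is exact if the preconditioned spectra fill $[0,L_h]$ as well. We have not proved that they do.
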